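# Lower Bounds for Capturing the Initial and Final Models of Polynomial Functors in Matching Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucanu specifies the initial algebra and the final coalgebra of every container functor in matching logic. Each specification has one existence axiom with a free set variable. We determine when these axioms can be replaced, keeping the other axioms and allowing new symbols. Over a countable signature, axioms without free set variables can capture the initial algebra exactly when the container is finitary or the algebra is empty, and the final coalgebra exactly for the functors $C$, $C+X$ and $X^I$. Our main result is that, for every other container, even coiteration is lost. Over a finite signature, every such theory of bounded fixpoint depth that has a model with this container also has a model in which a definable coalgebra has no morphism into the specified one. None of the three restrictions (no free set variables, finite signature, bounded depth) can be dropped. We also prove a lower bound on the size of the set whose subsets the free set variables range over. For an infinite cardinal $\lambda$ and containers with at most $\lambda$ positions per shape, it decides exactly when a set of size $\lambda$ suffices, and one finite theory attains it. We apply the results to lists, streams and Moore machines.

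## 1 Introduction

Inductive and coinductive data types are commonly described as initial algebras and final coalgebras of container functors $F\,X=\sum_{a:A}X^{B[a]}$ on sets [1]. To use them in matching logic (ML) [4], one needs axioms that determine them. Term algebras, with their induction and iteration principles, are treated in [3]. Lucanu [12] treats arbitrary containers. In every model of his theories, the extracted algebra is initial and the extracted coalgebra is final, for the shapes and positions of that model.

These theories contain two existence axioms, (Tab) and (Realisation), whose free set variables range over all subsets of the model. Neither follows from the remaining axioms [12, Proposition B.4]. This does not exclude better axioms, perhaps with auxiliary symbols. Can the set variables be avoided? If finality cannot be obtained without them, can one at least obtain coiteration, which [12] leaves for future work? The second question matters most for reasoning about programs, since a user needs only the behaviours that can be defined.

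We call a theory *closed* if its axioms have no free set variables, and we consider theories that contain the closed axioms of [12]. Such a theory

- is *adequate* if, in all its models, the extracted algebra is initial (respectively, the extracted coalgebra is final);
- *admits* $F$ if one of its models has the container $F$, up to isomorphism.

A theory that captures the data type of $F$ in the sense of [12], relatively or absolutely, is adequate and admits $F$. We prove the following.

- A closed adequate theory of the initial algebra over a countable signature can admit $F$ iff $F$ is finitary or its initial algebra is empty (Theorem 4.3).
- A closed adequate theory of the final coalgebra over a countable signature can admit $F$ iff $F$ is a constant $C$, a delay functor $C+X$ [2], or an exponent $X^I$ (Theorem 4.6).
- **A closed theory of bounded fixpoint depth over a finite signature that admits any other container does not validate coiteration** (Theorem 4.6). This covers all finite closed theories, and also non-computable sets of axioms. Each of the three restrictions is needed (Proposition 4.7).
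- Suppose that the set variables of an adequate theory of the final coalgebra range over the subsets of $S$, and that its signature is $\Sigma$. Then there are at most $|\Sigma|+2^{|S|}+\aleph_0$ trees built from the shapes that can recur in a tree (Theorem 4.4). One finite theory attains this bound when $S$ is infinite and no position set is larger than $S$ (Theorem 4.9).

The cardinality arguments refine the Löwenheim–Skolem property of least fixed-point logic [7, 8]. That property already shows that a countable closed theory of bit streams has a model in which some stream is missing. It does not show that a *definable* stream is missing, and by Proposition 4.7 none need be.

The closest relatives of the coiteration bound are first-order. No consistent extension of Peano arithmetic in its own language has axioms of bounded quantifier complexity [17] (see also [6]), and no consistent finitely axiomatised theory one-dimensionally interprets its own extension by predicative comprehension [16]. These results do not apply here. A finite ML theory already has induction for all patterns, and our statement concerns semantic consequence, which is not recursively enumerable [5].

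Our proof builds a model that defines its own diagram. It combines three classical ideas: partial truth definitions, used as in [6]; leftmost branches of trees of ordinals, as in the theorems of Kondô and Shoenfield [14]; and the choice of a minimal model, as in the incompleteness theorems for β-models (see [15]).

Sections 2 and 3 fix the notation for containers and for ML. Section 4 proves the bounds and gives the theories that attain them. Sections 5 and 6 contain the case studies. The model needed for the main theorem is constructed in Appendix A. We work in ZFC.

## 2 Container Functors

A container $F$ consists of a set $A$ of *shapes* and, for each $a\in A$, a set $B[a]$ of *positions*. We put $P=\sum_{a:A}B[a]$. A shape without positions is a *leaf*, and $F$ is *finitary* if every $B[a]$ is finite.

An $F$-coalgebra gives each of its states a shape $a$ and a child at every $b\in B[a]$. The final coalgebra $\nu F$ consists of the possibly infinite trees labelled in this way. The *behaviour* of a state is its image in $\nu F$, and two states are bisimilar iff they have the same behaviour. For each shape $a$ there is one *constant tree*, all of whose nodes have shape $a$. The initial algebra $\mu F$ consists of the well-founded trees, and is empty iff there is no leaf.

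**Definition 2.1.** The container $F$ is *rich* if $|A|\ge2$ and $|P|\ge2$. The set $A^\infty$ of *recurrent* shapes is $A$ if some shape has at least two positions, and is the set of non-leaf shapes otherwise. We write $\|F\|$ for the number of trees in $\nu F$ all of whose nodes have recurrent shapes.

Up to isomorphism, the containers that are not rich are $C$, $C+X$ and $X^I$, for arbitrary sets $C$ and $I$. Every tree has at most one node of non-recurrent shape: if $A^\infty\neq A$, the tree is a single path, and only its last node can be a leaf.

### Coding Sets by Trees

A rich container has recurrent shapes $a_0\ne a_1$ for which one of the following holds:

- **(I)** neither $a_0$ nor $a_1$ is a leaf;
- **(II)** $a_1$ is a leaf, and $a_0$ has at least two positions, one of which we call $b_0$.

For $D\subseteq\mathbb N$ we define a coalgebra $C_D$.

In case (I), the states are the natural numbers. The state $m$ has shape $a_1$ if $m-1\in D$, and shape $a_0$ otherwise. All its children are $m+1$.

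In case (II), there is an additional state $*$, of shape $a_1$. Every number $m$ has shape $a_0$, and its child at $b_0$ is $m+1$. Its other children are $*$ if $m\in D$, and $m+1$ otherwise.

Let $z_D$ be the behaviour of the state $0$. In both cases,

$$n\in D\iff z_D\text{ has a node of shape }a_1\text{ at depth }n+1. \tag{Code}$$

In particular, $\|F\|\ge2^{\aleph_0}$ for every rich $F$.

## 3 Matching Logic (ML)

The patterns over a set $\Sigma$ of symbols are

$$\varphi::=x\mid X\mid\sigma\mid\varphi_1\,\varphi_2\mid\bot\mid\varphi_1\to\varphi_2\mid\exists x.\varphi\mid\mu X.\varphi ,$$

where the body of $\mu X.\varphi$ is positive in $X$. A model is a non-empty set $M$ with an application $M\times M\to\mathcal P(M)$ and a subset for each symbol. A pattern denotes a subset of $M$. It holds in $M$ if it denotes $M$ under all valuations of its element and set variables. Its *depth* is the maximal nesting of its fixpoint binders. We use the notations of [12] for equality, membership, sorted quantifiers and the inhabitants $\top_s$ of a sort $s$.

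### The Theories of Containers

Let $\Gamma^\mu$ and $\Gamma^\nu$ be the theories of [12, Definition 4.1]. Removing (Tab) from the first and (Realisation) from the second leaves finite theories $\Delta^\mu$ and $\Delta^\nu$ without free set variables. The induction, coinduction and bisimulation principles of [12] are derived from these axioms alone. We need the following facts.

- **(F1)** A model $M$ of either theory has definedness and a total injective pairing $\langle x,y\rangle$. It determines a container $F_M$, with shapes $A_M$ and positions $B_M[a]$.
- **(F2)** In a model of $\Delta^\mu$, the set $L$ of inhabitants of the sort $\mu F$ is the least set closed under the constructor. The constructor takes a shape $a$ and a *code* of a function $B_M[a]\to L$, that is, an element matching $(\top_{\mu F})^{B[a]}$. The empty function has a code. (Tab) holds iff all these functions have codes, and then $L$ is an initial $F_M$-algebra [12, Theorem 4.4].
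- **(F3)** In a model of $\Delta^\nu$, the set $U$ of inhabitants of the sort $\nu F$ is an $F_M$-coalgebra: $x$ has shape $x.\mathit{out}$ and child $(x.\mathit{nxt})\,b$ at $b$. Distinct elements have distinct behaviours. Under (Realisation), every tree is the behaviour of an element, so $U$ is final [12, Theorem 4.15 and its proof].
- **(F4)** Every container is isomorphic to $F_M$ for some model $M$ of $\Gamma^\mu\cup\Gamma^\nu$ [12, Theorem B.2].

All these models are infinite. Indeed, the code of the empty function has only empty applications, whereas definedness requires an element with a non-empty application. So $|M|\ge2$, and $M\times M$ injects into $M$.

**Definition 3.1.** Let $S$ be a pattern without free variables. A theory is *$S$-bounded* if every free occurrence of a set variable $X$ in its axioms has the form $X\wedge S$. We write $S_M$ for the denotation of $S$ in $M$.

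A theory containing $\Delta^\mu$ is *$\mu$-adequate* if, in all its models, the constructor makes $L$ an initial $F_M$-algebra. A theory containing $\Delta^\nu$ is *$\nu$-adequate* if $U$ is final in all its models.

Closed theories are $\bot$-bounded. (Realisation) is equivalent to an axiom bounded by the inhabitants of $\mathit{List}(P)\otimes A$.

### Patterns as Formulas

We view a model as a relational structure, with a ternary relation for application and a unary relation for each symbol. By a *formula* we mean a formula of first-order logic extended with monadic least fixpoints $[\mathrm{lfp}_{X,y}\,\psi](t)$.

The semantic clauses translate "$z$ matches $\varphi$" into a formula of the same depth. Conversely, with definedness, every formula is expressed by a pattern of the same depth (cf. [4]): atoms become equalities and memberships, and $[\mathrm{lfp}_{X,y}\,\psi](t)$ becomes $t\in\mu X.\exists y.\,y\wedge\psi$. We may therefore state axioms as formulas. The pairing, $A_M$, $B_M$, $L$, $U$, and the shape and child maps of $U$ are given by fixed first-order formulas.

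A new symbol can denote any set of nested pairs. So arbitrary relations, functions and constants can be added to a model without changing its carrier or its application.

*Definable* means definable by a formula with element parameters. In structures with a definable injective pairing, the following are definable, uniformly in the structure and the parameters.

- **(D1)** Least and greatest fixpoints of any arity, by coding tuples.
- **(D2)** The inflationary fixpoint of any definable operator $\Phi$, obtained by iterating $Y\mapsto Y\cup\Phi(Y)$ from $\emptyset$. This is Kreutzer's theorem that inflationary and least fixed-point logic are equally expressive on all structures, finite or infinite [9].
- **(D3)** The comparison of the stages at which elements enter the least fixpoint of a definable monotone $\Phi$ (cf. [13]). The relation "no later than" is the inflationary fixpoint of $R\mapsto\Phi(Y_R)\times(\Phi(Y_R)\setminus Y_R)$, where $Y_R=\{y\mid(y,y)\in R\}$.

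A definable relation $\prec$ is well-founded iff the least fixpoint of $Y\mapsto\{v\mid\forall u\prec v.\ u\in Y\}$ contains every element. In that case the stages are the ranks, so the comparison of ranks is definable.

Given elements $c_0\ne c_1$, the *numerals* are $\bar0=\langle c_0,c_0\rangle$ and $\overline{n+1}=\langle c_1,\bar n\rangle$. They are pairwise distinct, and we identify sets of numbers with sets of numerals. The set of numerals, addition and multiplication are definable by least fixpoints. Hence every set arithmetical in a definable set of numbers is definable.

We code the empty sequence by $\bar0$, and the extension by $u$ of the sequence with code $s$ by $\langle c_1,\langle s,u\rangle\rangle$. The set of codes, their lengths and their entries are definable.

## 4 Bounds for Initial Algebras and Final Coalgebras in ML

### 4.1 Replacing Fixpoints by Well-Founded Relations

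The first lemma is the usual description of least fixpoints by ranks. We will need the fact that the added relations are definable.

**Lemma 4.1.** *For every sentence $\delta$ there is a first-order sentence $\delta^\flat$ with finitely many new relation symbols, among them binary relations $\prec_1,\dots,\prec_r$ on tuples, such that:*

1. *every model of $\delta^\flat$ in which the $\prec_i$ are well-founded satisfies $\delta$;*
2. *every model of $\delta$ with a definable injective pairing expands, by definable relations, to a model of $\delta^\flat$ in which the $\prec_i$ are well-founded.*

*Proof.* We use induction on the depth. For depth $0$, take $\delta^\flat=\delta$. Otherwise, for each outermost fixpoint subformula $[\mathrm{lfp}_{X,y}\,\psi(\vec x,X,y)](t)$, take new symbols $Q$ and $\prec$. Replace the subformula by $Q(\vec x,t)$, and conjoin the universal closures of

$$\psi(\vec x,\{u\mid Q(\vec x,u)\},y)\to Q(\vec x,y),$$

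$$Q(\vec x,y)\to\psi(\vec x,\{u\mid Q(\vec x,u)\wedge(\vec x,u)\prec(\vec x,y)\},y).$$

The resulting sentence $\delta'$ has smaller depth.

The first implication makes $Q(\vec x,\cdot)$ contain the least fixpoint. If $\prec$ is well-founded, the second gives the reverse inclusion, by induction along $\prec$ and monotonicity of $\psi$. So $\delta'$ implies $\delta$ when the new relations $\prec$ are well-founded.

Conversely, in a model of $\delta$, interpret $Q(\vec x,\cdot)$ as the least fixpoint. Let $(\vec x,u)\prec(\vec x',y)$ mean that $\vec x=\vec x'$, both $u$ and $y$ belong to the fixpoint, and $u$ enters it strictly before $y$. This relation is well-founded, it is definable by (D3), and $\delta'$ holds. Now apply the induction hypothesis to $\delta'$. ∎

**Lemma 4.2.** *Let $\Gamma$ be an $S$-bounded theory over $\Sigma$ that contains $\Delta^\mu$ or $\Delta^\nu$. Let $M$ be a model of $\Gamma$, and $\kappa=|\Sigma|+2^{|S_M|}+\aleph_0$. There are at most $\kappa$ finitary operations on $M$ such that every non-empty subset closed under them is a first-order elementary substructure of $M$ and a model of $\Gamma$.*

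*Proof.* Add a predicate $\dot Y$ for each $Y\subseteq S_M$. In the translation of each axiom, replace the free set variables by such predicates in all possible ways, and quantify the free element variables universally. Add a sentence stating that $S$ coincides with the predicate for $S_M$. This gives at most $\kappa$ sentences, all true in $M$.

Expand $M$ by Lemma 4.1(2) for each of these sentences, using disjoint sets of new symbols, and take Skolem functions for all first-order formulas of the expansion. A non-empty subset $N$ closed under them is an elementary substructure of the expansion. Well-foundedness passes to substructures, so $N$ satisfies all the sentences, by Lemma 4.1(1). In particular, $S_N=S_M\cap N$.

Under a valuation $\rho$ in $N$, the pattern $X\wedge S$ therefore has the same value as $\dot Y\wedge S$, where $Y=\rho(X)\cap S_M$. Hence $N$ satisfies $\Gamma$. ∎

We call these subsets *hulls*. Every subset of size at most $\kappa$ lies in a hull of size at most $\kappa$, and the union of an increasing sequence of hulls is a hull. By elementarity, the shapes, the positions and the extracted structures of a hull are restrictions of those of $M$.

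### 4.2 Initial Algebras

Let $\Theta^\mu$ be $\Delta^\mu$ together with three closed axioms, in which $f$ and $f'$ range over $(\top_{\mu F})^{B[a]}$:

- **(Const)** $\forall a{:}A.\ \forall x{:}\mu F.\ \exists f.\ \forall b{:}B[a].\ f\,b=x$.
- **(Update)** $\forall a{:}A.\ \forall b{:}B[a].\ \forall x{:}\mu F.\ \forall f.\ \exists f'.\ f'\,b=x\wedge\forall b'{:}B[a].\,(b'\ne b\to f'\,b'=f\,b')$.
- **(Finite)** If $\mu F$ is inhabited, then for each $a$ the relation $<_a$ orders $B[a]$ linearly, and both $<_a$ and its converse are well-founded. Here $<$ is a new ternary relation.

**Theorem 4.3.** *The finite closed theory $\Theta^\mu$ is $\mu$-adequate. For a container $F$, the following are equivalent:*

1. *$F$ is finitary or has no leaf;*
2. *$\Theta^\mu$ admits $F$;*
3. *some closed $\mu$-adequate theory over a countable signature admits $F$.*

*Proof.* Consider a model of $\Theta^\mu$. If $L$ is empty, there is no leaf, so there is no function $B_M[a]\to L$. Otherwise every $B_M[a]$ is finite, by (Finite). Each function $B_M[a]\to L$ is then obtained from a constant function by finitely many updates, so it has a code. In both cases $L$ is initial, by (F2).

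(1)⇒(2). The model given by (F4) satisfies (Const) and (Update), since all functions have codes. If $F$ is finitary, choose any linear orders on the position sets. If $F$ has no leaf, (Finite) is vacuous.

(2)⇒(3) is immediate.

(3)⇒(1). Suppose that a model has a leaf and a shape $a$ with infinitely many positions. Take a countable hull $N$ containing the leaf, $a$, and infinitely many positions of $a$. Then $F_N$ has at least two well-founded trees, and therefore at least $2^{\aleph_0}$ well-founded trees with root shape $a$. So the countable model $N$ cannot contain an initial $F_N$-algebra. ∎

### 4.3 Counting Behaviours

A hull can have fewer shapes than the original model, so comparing cardinalities does not bound the number of shapes. For that we use a chain of hulls.

**Theorem 4.4.** *If $M$ is a model of an $S$-bounded $\nu$-adequate theory over $\Sigma$, then*

$$\|F_M\|\le|\Sigma|+2^{|S_M|}+\aleph_0 .$$

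*Proof.* Let $\kappa$ be the right-hand side. We may assume $|A_M|\ge2$, since otherwise there is at most one tree. By adequacy, for every hull $N$, each tree of $F_N$ is the behaviour of an element of $N$. In particular, $|\nu F_N|\le|N|$.

*Every position set has size at most $\kappa$.* Otherwise take a hull $N$ of size $\kappa$ that contains distinct shapes $a,a'$ and $\kappa$ positions of $a$. Below a root of shape $a$, we can put the constant tree of $a$ or of $a'$ at each position. This gives $2^\kappa>|N|$ trees of $F_N$, a contradiction.

*There are at most $\kappa$ recurrent shapes.* Suppose not, and take a hull $N_0$ of size at most $\kappa$. If some shape has two positions, let $N_0$ contain such a shape $a$ and two of its positions $b\ne b'$. Recursively choose a recurrent shape $a_n\notin N_n$ and a hull $N_{n+1}\supseteq N_n\cup\{a_n\}$ of size at most $\kappa$. Let $N=\bigcup_nN_n$, and choose a tree $z$ of $F_N$ as follows.

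- If $a,b,b'$ were chosen, the node at the path $b^n$ has shape $a$, and the node at $b^nb'$ has shape $a_n$. The unspecified subtrees are constant trees.
- Otherwise each $a_n$ has exactly one position, in $M$ and hence in $N$, and $z$ is the path $a_0a_1a_2\cdots$.

Some $x\in U\cap N$ has behaviour $z$ in $N$, and $x\in N_m$ for some $m$. By elementarity, $N_m$ is closed under taking the shape of an element of $U$. It is also closed under taking its children at $b$ and $b'$, or its unique child in the second case. Hence $a_m\in N_m$, a contradiction.

By these two bounds, some hull $N$ of size at most $\kappa$ contains all recurrent shapes and all their positions. Then $\|F_M\|\le|\nu F_N|\le\kappa$. ∎

### 4.4 Final Coalgebras and Coiteration

Let $\chi$ be a triple of formulas, possibly with element parameters, intended to define a set of states, a shape map and a child map. By (D1), the following statement is expressed by a pattern:

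> $\mathrm{Coit}(\chi)$: for all values of the parameters, if $\chi$ defines an $F_M$-coalgebra $C$, then the greatest bisimulation between $C$ and $U$ relates every state of $C$ to some element of $U$.

By (F3), it holds in a model of $\Delta^\nu$ iff every coalgebra defined by $\chi$ has a morphism into $U$. That morphism is then unique.

**Definition 4.5.** A theory $\Gamma\supseteq\Delta^\nu$ *validates coiteration* if $\Gamma\vDash\mathrm{Coit}(\chi)$ for every $\chi$ over the signature of $\Gamma$ that has no free set variables.

Every $\nu$-adequate theory validates coiteration. So does every extension of $\Delta^\nu$ from which these patterns are derivable in a sound proof system.

Let $\Theta^\nu$ be $\Delta^\nu$ together with the following closed axioms:

- **(Loop)** $\forall a{:}A.\ \exists x{:}\nu F.\ x.\mathit{out}=a\wedge\forall b{:}B[a].\ (x.\mathit{nxt})\,b=x$.
- **(Step)** $\forall a{:}A.\ \forall y{:}\nu F.\ \exists x{:}\nu F.\ x.\mathit{out}=a\wedge\forall b{:}B[a].\ (x.\mathit{nxt})\,b=y$.
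- **(Not Rich)** $(\forall a,a'{:}A.\ a=a')\vee(\forall q,q'{:}P.\ q=q')$.

**Theorem 4.6.** *The finite closed theory $\Theta^\nu$ is $\nu$-adequate. For a container $F$, the following are equivalent:*

1. *$F$ is not rich, that is, it has the form $C$, $C+X$ or $X^I$;*
2. *$\Theta^\nu$ admits $F$;*
3. *some closed $\nu$-adequate theory over a countable signature admits $F$;*
4. *some closed theory $\Gamma\supseteq\Delta^\nu$, over a finite signature and with axioms of bounded depth, validates coiteration and admits $F$.*

*Proof.* In a container that is not rich, every tree is constant, or is obtained from a leaf by finitely many applications of a shape with one position. (Loop) provides the former trees, including the leaves, and (Step) provides the latter. So $\Theta^\nu$ is $\nu$-adequate. Both axioms hold when $U$ is final, so (F4) gives (1)⇒(2). The theory $\Theta^\nu$ itself witnesses (2)⇒(3) and (2)⇒(4).

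(3)⇒(1). Theorem 4.4 gives $\|F\|\le\aleph_0$, whereas rich containers have $\|F\|\ge2^{\aleph_0}$.

(4)⇒(1). Suppose that $\Gamma$ has a model $M$ with $F_M$ rich. Choose $a_0$ and $a_1$, and $b_0$ in case (II), as in Section 2. Expand the relational structure of $M$ by the pairing function, by constants $c_0,c_1$ for $a_0,a_1$, and in case (II) by a constant for $b_0$. To the translation of $\Gamma$, add first-order sentences stating that the function is the pairing of (F1) and that the constants are as required in the chosen case. The resulting set of sentences has bounded depth and a finite vocabulary.

Let $\theta(x,y)$ be a formula stating that $x\in U$, that $y$ is a numeral $\bar n$, and that some element reached from $x$ in $n+1$ child steps has shape $c_1$. By Theorem A.2, our sentences have a countable model $N$, with a set $D\subseteq\mathbb N$ definable in $N$, such that

$$D\ne\{n\mid N\vDash\theta(x,\bar n)\}\qquad\text{for all }x\in N .$$

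The reduct of $N$ to the signature of $\Gamma$ is an ML model of $\Gamma$. The $F_N$-coalgebra $C_D$ is definable in it, with the added constants as parameters: we use the numerals as states, and $\langle c_0,c_1\rangle$ for $*$. By (Code), an element $x$ with behaviour $z_D$ would satisfy $\theta(x,\bar n)$ exactly for $n\in D$. So no element has this behaviour, and $\Gamma$ does not validate coiteration. ∎

**Proposition 4.7.** *If any one of the restrictions "closed", "finite signature" and "bounded depth" is removed from Theorem 4.6(4), then a single theory over a countable signature satisfies the resulting condition for every container.*

*Proof.* Without "closed", take $\Gamma^\nu$. Without "bounded depth", take $\Delta^\nu$ together with all closed patterns $\mathrm{Coit}(\chi)$ over its signature. Both theories admit every container, by (F4).

Without "finite signature", we adapt Morleyisation (cf. [6, Remark 4]). Start with $\Delta^\nu$. For every closed pattern $\delta=\mathrm{Coit}(\chi)$ over the current signature, add $\delta^\flat$ with fresh symbols, and add axioms of depth $1$ stating that its relations $\prec_i$ are well-founded. Repeat this $\omega$ times.

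The union is closed and has bounded depth. Every $\chi$ is available after finitely many rounds, so the union validates coiteration, by Lemma 4.1(1). In a model of $\Gamma^\nu$, the coalgebra $U$ remains final after any expansion, so each $\delta$ holds. By Lemma 4.1(2), the model expands at each round. Now apply (F4). ∎

**Remark 4.8.** The lower bounds of Theorems 4.4 and 4.6 do not depend on the representation chosen in [12]. Their proofs use only definedness, pairing, and fixed first-order definitions of a container and a coalgebra in every model. If another specification defines these by closed patterns with fixpoints, finitely many new symbols can name them, and the same proofs apply.

### 4.5 Restricting the Range of the Set Variables

We now attain the bound of Theorem 4.4. The theory $\Theta^S$ extends $\Delta^\nu$ by a symbol $S$ and by new symbols $s_0,\pi,j,E$, with first-order axioms stating that:

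- $\pi:S\times S\to S$ is injective, and $s_0\in S$ is outside its range;
- $j_a:B[a]\to S$ is injective for every shape $a$;
- the sets $E_a=\{s\in S\mid E(a,s)\}$, for recurrent $a$, are non-empty and pairwise distinct.

For $Y\subseteq S$ and a shape $c$, define a coalgebra $C(Y,c)$ whose set of states is $S$. The shape of $s$ is the recurrent $a$ with

$$E_a=\{s'\in S\mid\pi(s,s')\in Y\},$$

or $c$ if there is no such $a$. If $s$ has shape $a$, its child at $b$ is $\pi(s,j_a(b))$.

The last axiom of $\Theta^S$, called **(Decode)**, is $\mathrm{Coit}(\chi)$, where $\chi$ defines $C(X\wedge S,c)$ with the parameter $c$. Its free set variable $X$ is the only one in the theory.

**Theorem 4.9.** *The finite $S$-bounded theory $\Theta^S$ is $\nu$-adequate. Let $\lambda$ be an infinite cardinal, and let $F$ have at most $\lambda$ positions per shape. The following are equivalent:*

1. *$\|F\|\le2^\lambda$;*
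2. *$F$ has at most $2^\lambda$ recurrent shapes;*
3. *$\Theta^S$ has a model $M$ with $F_M\cong F$ and $|S_M|\le\lambda$;*
4. *for some pattern $S$, some $S$-bounded $\nu$-adequate theory with at most $2^\lambda$ symbols has such a model.*

*Proof.* Let $M$ be a model of $\Theta^S$, and $z$ a tree of $F_M$. Give the root the address $s_0$. If a node has address $s$ and shape $a$, give its child at $b$ the address $\pi(s,j_a(b))$. Distinct nodes have distinct addresses, by induction on depth and the axioms for $s_0$, $\pi$ and $j$.

Let $c$ be the shape of the unique node of non-recurrent shape, or any shape if there is no such node. Put

$$Y=\{\pi(s,s')\mid s\text{ is the address of a node of recurrent shape }a,\ s'\in E_a\}.$$

In $C(Y,c)$, the address of every node has the shape of that node. For the exceptional node, this uses that no $E_a$ is empty. Thus $s_0$ has behaviour $z$, and (Decode) gives an element of $U$ with this behaviour. This proves adequacy.

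(1)⇒(2). Distinct recurrent shapes have distinct constant trees.

(2)⇒(3). Take the model $M$ given by (F4), and interpret $S$ by a subset of size $\lambda'=\min(\lambda,|M|)$. Then $\lambda'$ is infinite, every position set has size at most $\lambda'$, and there are at most $2^{\lambda'}$ recurrent shapes. So $s_0,\pi,j,E$ can be chosen as required. (Decode) holds because $U$ is final.

(3)⇒(4) is immediate, and (4)⇒(1) is Theorem 4.4. ∎

### 4.6 Summary of the Bounds

All theories in the table contain $\Delta^\mu$ or $\Delta^\nu$, as appropriate.

| Axioms allowed | Required in all models | Containers that can be admitted |
|---|---|---|
| closed, countable signature | initiality | finitary or without leaves |
| closed, countable signature | finality | $C$, $C+X$, $X^I$ |
| closed, finite signature, bounded depth | coiteration | $C$, $C+X$, $X^I$ |
| closed, infinite signature or unbounded depth | coiteration | all |
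| $S$-bounded, at most $2^\lambda$ symbols, $S$ of size at most $\lambda$ ($\lambda$ infinite) | finality | among those with at most $\lambda$ positions per shape, those with at most $2^\lambda$ recurrent shapes |

## 5 Case Study: Lists and Streams

The list functor $\mathbf 1+E\times X$ is finitary, so $\Theta^\mu$ captures the finite lists over any set $E$. This functor and the stream functor $E\times X$ are rich iff $|E|\ge2$. Thus a finite closed theory captures the conatural numbers, but no satisfiable finite closed extension of $\Delta^\nu$ for the colists or the streams of bits validates coiteration.

For both functors, $\|F\|=|E|^{\aleph_0}$. Let $|E|\ge2$. The set variable of (Realisation) ranges over the subsets of a sort of size $|E|+\aleph_0$. By Theorems 4.4 and 4.9, the least size possible for a finite adequate theory is the least infinite $\lambda$ with $2^\lambda\ge|E|$. Subsets of a countable set therefore suffice for streams of reals, but not for streams of sets of reals.

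We can also say exactly which individual streams a finite closed theory can guarantee. Let $\Delta^{\mathit{bit}}$ be $\Delta^\nu$ with axioms stating that two distinct constants $c_0,c_1$ are the only shapes, and that each has exactly one position. We identify behaviours with elements of $2^{\mathbb N}$.

**Proposition 5.1.** *A stream $r\in2^{\mathbb N}$ is the behaviour of an element in every model of some satisfiable finite closed extension of $\Delta^{\mathit{bit}}$ iff $r$ belongs to the class $\Delta^1_2$ of the analytical hierarchy.*

*Proof.* Given such an extension, let $\delta$ be the conjunction of its translation with the definitions of two new symbols: the pairing function, and a predicate $\mathit{bit}(x,\bar n)$ meaning that the $n$-th entry of the behaviour of $x$ is $1$. By Lemma 4.1(2) and the first-order Löwenheim–Skolem theorem, $\delta^\flat$ has a model with carrier $\mathbb N$ in which the $\prec_i$ are well-founded.

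The codes of these models form a non-empty $\Pi^1_1$ set, and every such set has a $\Delta^1_2$ member [14, Section 4E]. The corresponding model satisfies $\delta$, so it has an element $x$ with behaviour $r$. The predicate $\mathit{bit}(x,\cdot)$ computes $r$ from the code of the model. Hence $r$ is $\Delta^1_2$.

Conversely, let $r$ be $\Delta^1_2$. Then $\{r\}$ is $\Sigma^1_2$. By the normal form for such sets, there are trees $T(u,v)$ on $\mathbb N$, uniformly computable from $u,v\in2^{\mathbb N}$, such that $u=r$ iff $T(u,v)$ is well-founded for some $v$. Add to $\Delta^{\mathit{bit}}$ the closed axiom stating that there are $x,y\in U$ whose behaviours $u,v$ make $T(u,v)$ well-founded. It holds when $U$ is final, so the theory is satisfiable. In every model, the witness $x$ has behaviour $r$. ∎

## 6 Case Study: Moore Machines

Let $F\,X=O\times X^I$ with $I\ne\emptyset$. Then $F$ is rich iff $|O|\ge2$, and $\|F\|=|O|^{|I|+\aleph_0}$. So the lower bounds of Theorem 4.6 apply to deterministic automata over every non-empty alphabet. If $I$ is countable, Theorem 4.9 shows that a finite theory with a countable $S$ suffices iff $|O|\le2^{\aleph_0}$.

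Just beyond the hypothesis on position sets in Theorem 4.9, the answer depends on the ambient set theory.

**Proposition 6.1.** *Consider the statement: some finite $S$-bounded $\nu$-adequate theory has a model $M$ in which $S_M$ is countable and $F_M\cong\{0,1\}\times X^I$ with $|I|=\aleph_1$. It is false under the continuum hypothesis and true under Martin's axiom $\mathrm{MA}(\aleph_1)$. Hence it is independent of ZFC, if ZFC is consistent.*

*Proof.* By Theorem 4.4, the statement implies $2^{\aleph_1}\le2^{\aleph_0}$, which contradicts the continuum hypothesis.

Assume $\mathrm{MA}(\aleph_1)$. We use Solovay's almost disjoint coding lemma ([11]; see [10, Chapter II, §2]). It concerns a family of at most $\aleph_1$ infinite subsets of $\mathbb N$ with pairwise finite intersections. For any subfamily, it gives a set $Y\subseteq\mathbb N$ whose intersection with a member of the family is infinite iff that member belongs to the subfamily.

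Extend $\Delta^\nu$ by closed axioms stating that two distinct constants $c_0,c_1$ are the only shapes, with the same non-empty position set $I$. Let $S$ be the pattern of the numerals. Add new relations, with closed axioms stating that they give:

- a well-order of $I$ and, for each $i\in I$, an injection of the predecessors of $i$ into $S$;
- for each word $w\in I^*$, an unbounded set $E_w\subseteq S$, with $E_w\cap E_{w'}$ bounded for $w\ne w'$.

The first item forces $|I|\le\aleph_1$. For $Y\subseteq S$, consider the automaton with states $I^*$ in which $w$ has successor $wi$ on input $i$, and has shape $c_1$ iff $Y\cap E_w$ is unbounded. Add $\mathrm{Coit}(\chi)$ for this automaton, with $X\wedge S$ in place of $Y$.

By the coding lemma, in every model each language over $I$ is the behaviour of the empty word for some $Y$. So the theory is $\nu$-adequate. Almost disjoint families of size $\aleph_1$ exist, so the model given by (F4) for $|I|=\aleph_1$ expands to a model of the theory. ∎

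## 7 Conclusion

Initial and final models differ in what they require of ML. For finitary containers, the existence axiom of the initial algebra can be replaced by finitely many closed axioms. For final coalgebras, this is possible only for $C$, $C+X$ and $X^I$. Once there are two shapes and two positions in total, a theory that supports coiteration must have a free set variable, infinitely many symbols, or axioms of unbounded fixpoint depth. This statement is semantic, so no sound extension of the proof system avoids it.

Two questions remain open:

- For which containers with infinite position sets can a finite closed theory ensure that every definable function into the initial algebra has a code?
- If $2^{\aleph_0}=2^{\aleph_1}$, Theorem 4.4 does not exclude the statement of Proposition 6.1. Does this equality alone imply it?

## Appendix A. A Model That Defines a Missing Set

Let $\tau$ be a finite vocabulary that contains constants $c_0,c_1$ and a binary function symbol $\langle\cdot,\cdot\rangle$. A *pairing structure* is a $\tau$-structure in which $c_0\ne c_1$ and the function is injective. Numerals and sequence codes are as in Section 3.

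We fix an effective numbering of formulas, and write $\ulcorner\varphi\urcorner$ for the numeral of the number of $\varphi$. A finite sequence is read as an assignment to the variables $v_0,v_1,\dots$, with value $c_0$ beyond its length.

**Lemma A.1.** *For every such $\tau$ and every $d$, there is a formula $\mathrm{Sat}^\tau_d(e,s)$ such that*

$$M\vDash\mathrm{Sat}^\tau_d(\ulcorner\varphi\urcorner,s)\iff M\vDash\varphi[s]$$

*for all pairing structures $M$, all sequence codes $s$, and all $\tau$-formulas $\varphi$ of depth at most $d$ without free set variables.*

*Proof.* We use induction on $d$, for all $\tau$ at once. The value of a term under an assignment is definable by a least fixpoint. Since $\tau$ is finite, satisfaction of atomic formulas is definable.

Let $d>0$ and $\varphi=[\mathrm{lfp}_{X,v}\,\psi](t)$. After a computable renaming, $\psi$ is a formula of depth less than $d$ over $\tau\cup\{X\}$, for one fixed new predicate $X$. The operator defined by $\psi$ under $s$ is

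$$Y\mapsto\{u\mid(M,Y)\vDash\mathrm{Sat}^{\tau\cup\{X\}}_{d-1}(\ulcorner\psi\urcorner,s[v:=u])\}.$$

It is monotone, so its least fixpoint is its inflationary fixpoint. By (D2), this set is definable by a single formula with parameters $\ulcorner\psi\urcorner$ and $s$. This defines satisfaction for all fixpoint formulas of depth at most $d$.

Every formula of depth at most $d$ is built from atomic formulas and such fixpoint formulas by connectives and quantifiers. Starting from these two cases, Tarski's clauses generate the triples (formula, assignment, truth value) by a positive induction. So this set of triples is definable, by (D1). ∎

**Theorem A.2.** *Let $\Gamma$ be a set of $\tau$-sentences of bounded depth that holds in some pairing structure, and let $\theta(x,y)$ be a $\tau$-formula. Then there are a countable pairing structure $N\vDash\Gamma$ and a set $D\subseteq\mathbb N$, definable in $N$, such that $D\ne\{n\mid N\vDash\theta(x,\bar n)\}$ for every $x\in N$.*

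*Proof.* Let $M_0$ be a pairing structure satisfying $\Gamma$, and let $d$ bound the depth of $\Gamma$. Let $T\supseteq\Gamma$ be the set of all sentences of depth at most $d$ that are true in $M_0$. Every model of $T$ is a pairing structure, and its true sentences of depth at most $d$ are exactly those of $T$. By Lemma A.1,

$$T,\text{ as a set of numbers, is definable in every model of }T. \tag{Def}$$

**A propositional description.** Take new predicates $\mathit{tr}$ and $\mathit{bit}$. Let $\delta$ be the conjunction of the axioms of pairing structures with

$$\forall e.\ \mathit{tr}(e)\leftrightarrow\mathrm{Sat}^\tau_d(e,\bar0),\qquad\forall x,y.\ \mathit{bit}(x,y)\leftrightarrow\theta(x,y).$$

Form $\delta^\flat$ by Lemma 4.1. Add a binary symbol $\prec$ and, for each $\prec_i$, the universal closure of

$$\vec u\prec_i\vec v\ \to\ \langle\bar i,[\vec u]\rangle\prec\langle\bar i,[\vec v]\rangle, \tag{Merge}$$

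where $[\vec u]$ is the term for the sequence code of $\vec u$. Skolemise the conjunction of these first-order sentences. The result is a universal sentence $\delta^\forall$ over a finite vocabulary.

Enumerate effectively the closed terms $t_0,t_1,\dots$ and the closed atomic formulas $p_0,p_1,\dots$ of this vocabulary, equations included. Let $G$ consist of the ground instances of $\delta^\forall$ and of the equality axioms, together with the atoms $\mathit{tr}(\ulcorner\varphi\urcorner)$ for $\varphi\in T$. Then $G$ is a set of propositional formulas in the $p_k$, and it is arithmetical in $T$.

**The search trees.** For an ordinal $\alpha$, let $\mathcal T_\alpha$ consist of the finite sequences $(\xi_k,\varepsilon_k)_{k<n}$ over $\alpha\times\{0,1\}$ such that:

- (i) the assignment $p_k\mapsto\varepsilon_k$ satisfies every member of $G$ whose atoms are among $p_0,\dots,p_{n-1}$;
- (ii) if $i,j,k<n$, the atom $p_k$ is $t_i\prec t_j$, and $\varepsilon_k=1$, then $\xi_i<\xi_j$.

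This set is closed under initial segments.

*Claim 1. An infinite branch $(\xi_k,\varepsilon_k)_{k\in\mathbb N}$ of $\mathcal T_\alpha$ determines a model $N_\varepsilon$ of $\delta$ and $T$, in which every element is the value of a closed term, and $p_k$ holds iff $\varepsilon_k=1$.*

By (i), $\varepsilon$ satisfies $G$. Let $N_\varepsilon$ be the term structure determined by $\varepsilon$, taken modulo the equations that $\varepsilon$ makes true. It satisfies $\delta^\forall$, and hence $\delta^\flat$ and (Merge).

By (ii), an infinite descending $\prec$-sequence would give an infinite descending sequence of ordinals. So $\prec$ is well-founded, and by (Merge) so is each $\prec_i$. Lemma 4.1(1) gives $\delta$. Finally, the atoms $\mathit{tr}(\ulcorner\varphi\urcorner)$ and Lemma A.1 give every $\varphi\in T$.

*Claim 2. Every model $M$ of $T$ has a definable well-founded relation $\prec_M$ such that $\mathcal T_{\alpha_M}$ has an infinite branch, where the ordinal $\alpha_M$ is the set of the $\prec_M$-ranks of the elements of $M$.*

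Interpret $\mathit{tr}$ and $\mathit{bit}$ by their definitions, so that $\delta$ holds, and expand by Lemma 4.1(2). Let $\prec_M$ be the least relation satisfying (Merge). It is a disjoint union of copies of the $\prec_i$, so it is well-founded and definable in $M$.

After Skolem functions are chosen, all members of $G$ are true. Let $\varepsilon_k$ be the truth value of $p_k$, and $\xi_k$ the rank of the value of $t_k$. This is an infinite branch. The Skolem functions need not be definable, since they serve only to show that a branch exists.

**The model.** By Claim 2 for $M_0$, there is a least ordinal $\alpha$ such that $\mathcal T_\alpha$ has an infinite branch. Call a node of $\mathcal T_\alpha$ *extendible* if it lies on an infinite branch. Well-order $\alpha\times\{0,1\}$ lexicographically, and for each length take the lexicographically least extendible node of that length. Every extendible node has an extendible successor, so these nodes form a branch $(\xi_k,\varepsilon_k)_{k\in\mathbb N}$.

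Let $N$ be the $\tau$-reduct of $N_\varepsilon$. By Claim 1, it is a countable model of $T$.

**The model defines its diagram.** Apply Claim 2 to $N$. By the minimality of $\alpha$, we have $\alpha\le\alpha_N$. So every ordinal below $\alpha$ is the $\prec_N$-rank of an element of

$$K=\{u\in N\mid\mathrm{rank}(u)<\alpha\}.$$

The comparison of ranks is definable in $N$. So is $K$: either $K=N$, or $K$ is defined using an element of rank $\alpha$ as a parameter.

Represent finite sequences over $\alpha\times\{0,1\}$ by codes of sequences over $K\times\{c_0,c_1\}$, replacing each ordinal by an arbitrary element of that rank. Every sequence has a representative. The following are definable in $N$.

- *The representatives of nodes of $\mathcal T_\alpha$.* Condition (i) is arithmetical in $T$, which is definable by (Def). Condition (ii) uses only arithmetic and the comparison of ranks.
- *The representatives of non-extendible nodes.* They form the least set $Y$ of representatives of nodes such that $s\in Y$ whenever all one-step extensions of $s$ that represent nodes are in $Y$.
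- *The lexicographic comparison of represented sequences.* This again uses only the comparison of ranks.

Now $\varepsilon_k=1$ iff there is an extendible node of length $k+1$ whose last bit is $1$, such that no extendible node of that length is lexicographically smaller. By the three items above, the set $\{k\mid\varepsilon_k=1\}$ is definable in $N$.

**The diagonal set.** Let $k(n)$ be the index of the atom $\mathit{bit}(t_n,\bar n)$, and put

$$D=\{n\mid\varepsilon_{k(n)}=0\}.$$

The function $k$ is computable, so $D$ is definable in $N$. Every $x\in N$ is the value of some term $t_n$. For this $n$, since $N_\varepsilon$ satisfies $\delta$,

$$n\in D\iff N_\varepsilon\nvDash\mathit{bit}(t_n,\bar n)\iff N\nvDash\theta(x,\bar n).$$

Hence $D\ne\{m\mid N\vDash\theta(x,\bar m)\}$. ∎
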